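# Globally exponential output feedback tracking for dissipative bilinear systems: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

*Abstract* We determine when output feedback can track a bounded trajectory of a dissipative bilinear system so that the state and input errors decay exponentially, with constants independent of the initial conditions and a linear gain from measurement noise. The input matrix is Lipschitz in time. The input is either unconstrained or confined to a bounded set that contains the reference input with a margin. Three excitation conditions are necessary and sufficient. Two concern the linearization along the reference. The third concerns large states, and it is a rank test when the input set is bounded or the input matrix is constant. If only the third fails, the best worst-case noise-free settling time, for inputs bounded uniformly in the initial time, grows linearly with the initial error. A similar characterization holds for unknown parameters that lie in a known compact convex set and enter linearly through measured signals. The adaptive controller uses resets at prescribed instants. The result is applied to a power factor precompensator (PFP) with a saturated input.

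## I. Introduction

Averaged models of switched power converters are bilinear, and their bilinear terms conserve energy. This structure gives global asymptotic tracking by state feedback [2]. It also gives asymptotic stabilization of an equilibrium by output feedback [3], even globally when only the target input is detectable [4, Theorem 17]. For analytic systems that are exponentially stabilizable and observable at the target, a hybrid output feedback achieves semiglobal exponential stability [5]. Exponential stabilization of homogeneous bilinear systems is studied in [6] and [7]. These results do not say when a tracking error can be made to decay with a single overshoot and rate on the whole state space.

The closest work is that of Zare, Aliyari Shoorehdeli, Tavan and Sabahi [1]. Their Proposition 4 asserts uniform global exponential stability (UGES) under output feedback, assuming that a proportional full-information loop is UGES. The admissible gain in its proof depends on the initial estimation error. Moreover, their persistency of excitation (PE) condition does not make the full-information loop UGES (Remark 2). Their adaptive Corollary 5 gives asymptotic stability, assuming boundedness and PE of closed-loop signals.

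This paper characterizes solvability exactly, under Assumptions 1–2 for known parameters (Proposition 5) and under Assumptions 1–3 for unknown ones (Proposition 6). The objective includes exponential decay of the input error and a linear noise gain, and nothing is assumed about closed-loop signals. The main new ingredient is an excitation condition on the input coefficient matrix, evaluated at the state where its Frobenius norm is smallest. The controllers are time-varying, use the reference one window ahead, and may be discontinuous in the estimate. Their constants come from compactness arguments and are not explicit.

For the PFP of [1], we obtain globally exponential adaptive tracking with the input kept in $[-1,1]$.

Section II states the problem and the conditions. Section III treats the full-information case, and Section IV constructs the observers. Section V proves the main results, and Section VI contains the example.

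## II. Problem formulation

Consider

$$\dot x=[A(u)-D]x+B_0(s)u+Es,\qquad y=C^\top(u)x, \tag{1}$$

where $x\in\mathbb R^n$, $u\in U\subset\mathbb R^m$, $A(u)=A_0+J(u)$ and $J(u)=\sum_i u_iJ_i$. The signal $s$ is known and bounded, $t\mapsto B_0(s(t))$ is bounded and Lipschitz, and $C$ is Lipschitz. Inputs are measurable and locally bounded. The measurement is $y_m=y+\nu$, with locally square integrable noise $\nu$.

*Assumption 1* There is $P=P^\top>0$ such that $PA(u)$ is skew-symmetric for all $u$ and $PD+D^\top P\ge0$.

We use the coordinates $P^{1/2}x$, so that $P=I$. Then

$$A(u)-D=S(u)-\mathfrak D^2,\qquad S(u)=-S^\top(u),\qquad \mathfrak D=\big[\tfrac12(D+D^\top)\big]^{1/2}.$$

For every input, the forward transition matrices of $A(u)-D$ have norm at most one. We use this throughout.

*Assumption 2* The reference $(x_d,u_d,y_d)$ is a known bounded solution of (1). The set $U$ is either $\mathbb R^m$ or bounded, and it contains a closed ball of fixed radius $\rho>0$ about every $u_d(t)$.

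The next assumption is used only for unknown parameters.

*Assumption 3* The matrices $D,B_0,E$ depend affinely on $\theta\in\Theta$, a known compact convex set with nonempty interior. The preceding hypotheses hold with the same $P$, $U$ and bounds for all $\theta$. The reference is a known function of $(t,\theta)$, Lipschitz in $\theta$ uniformly in $t$. Finally,

$$B_0(s)u+Es-Dx=b(y,u,s)+\Omega(y,u,s)\theta, \tag{2}$$

where $b$ and $\Omega$ are known and Lipschitz in $y$, uniformly in $(u,s)$.

The parameterization (2) is that of [1]. We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|$ for the $\mathcal L_2$ norm on the window under discussion. The letter $c$ denotes positive constants independent of $\theta$, the initial time, the initial conditions and the noise. Varying $\theta$ and $x$ in (2) gives

$$|\Omega(y,u,s)|\le c(1+|x|+|u|),\qquad |Dx|\le c|C^\top(u)x|. \tag{3}$$

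*Definition 1* Let $\mathcal I(x)=[J_1x,\dots,J_mx]$ and $B(x,s)=B_0(s)+\mathcal I(x)$. Put $B_d=B(x_d,s)$, $C_d=C(u_d)$ and $\Omega_d=\Omega(y_d,u_d,s)$. The errors $\tilde x=x-x_d$ and $\tilde u=u-u_d$ satisfy

$$\dot{\tilde x}=[A(u)-D]\tilde x+B_d\tilde u. \tag{4}$$

*Definition 2* If $U=\mathbb R^m$, let $x_c(t)$ be the least-norm minimizer over $x$ of the Frobenius norm of $B(x,s(t))$, and put $B_\infty=B(x_c,s)$. If $U$ is bounded, put $x_c=0$ and $B_\infty=0$.

Both $x_c$ and $B_\infty$ are linear in $B_0$, hence bounded and Lipschitz in time. With $e_i$ the standard basis vectors, the normal equations give

$$\textstyle\sum_iJ_iB_\infty e_i=0. \tag{5}$$

In both cases $w=x-x_c$ satisfies, for $u\in U$ and a constant $\bar g$,

$$\dot w=[A(u)-D]w+B_\infty u+g,\qquad |g|\le\bar g. \tag{6}$$

Indeed, $g=(A_0-D)x_c+Es-\dot x_c$ in the first case and $g=B_0u+Es$ in the second.

*Definition 3* For a unit vector $\omega$, let $\dot p=S(u)p$ with $p(t_0)=\omega$, and consider

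$$\int_{t_0}^{t_0+T}\big(|\mathfrak Dp|^2+|N^\top p|^2\big)\,dt\ge\alpha. \tag{7}$$

Each condition below requires constants $T,\alpha>0$ that serve for all $t_0\ge0$, all $\omega$ and, under Assumption 3, all $\theta$.

- **(C1)** Inequality (7) holds with $N=B_d$ and $u=u_d$.
- **(C2)** Inequality (7) holds with $N=C_d$ and $u=u_d$.
- **(C3)** Inequality (7) holds with $N=B_\infty$ and some input with values in a fixed bounded set $U_0\subset U$. The input may depend on $(t_0,\omega,\theta)$.
- **(C4)** Every solution of $\dot\varphi=[A(u_d)-D]\varphi+\Omega_d\vartheta$ with constant $\vartheta$ satisfies $\|C_d^\top\varphi\|^2\ge\alpha(|\varphi(t_0)|^2+|\vartheta|^2)$ on $[t_0,t_0+T]$.

*Fact 1* (Output injection, cf. [8].) On a window of length $T$, let $\dot z=S(u)z+f$ with $|f|\le k|N^\top z|$, and let $\dot p=S(u)p$ have the same initial value. Then $|z-p|\le k\sqrt T\|N^\top z\|$, so

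$$\|N^\top p\|\le(1+kT\sup|N|)\,\|N^\top z\|.$$

*Fact 2* Suppose that $B_\infty$ is constant in time. Then (C3) holds if and only if, for every $\theta$, no proper subspace of $\mathbb R^n$ contains the columns of $[\mathfrak D,B_\infty]$ and is invariant under $S(0),J_1,\dots,J_m$.

This is the usual bilinear observability argument. The orthogonal complement of such a subspace is invariant, and the integral in (7) vanishes on it. Conversely, take $T=1$ and a ball $U_0\subset U$. Suppose that the integral vanishes for all piecewise constant inputs in $U_0$. Differentiating with respect to their durations gives $[\mathfrak D,B_\infty]^\top S(u^k)\cdots S(u^1)\omega=0$ for all $k\ge0$ and $u^j\in U_0$. The subspace condition then forces $\omega=0$. So every $(\theta,\omega)$ has an input with a positive integral, and continuity and compactness give $\alpha$.

The control objective is the estimate

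$$\mathcal E(t)+|\tilde u(t)|\le Me^{-\lambda(t-t_0)}\mathcal E(t_0)+M\Big(\int_{t_0}^te^{-2\lambda(t-\tau)}|\nu|^2d\tau\Big)^{1/2} \tag{8}$$

with $u(t)\in U$. The constants $M,\lambda>0$ must serve for all initial times, initial conditions and noises.

In the *known-parameter problem*, the controller is $\dot\xi=\mathrm H(\xi,y_m,t)$, $u=\Xi(\xi,y_m,t)$, forward solutions are unique, and $\mathcal E=|\tilde x|+|\xi|$.

In the *adaptive problem*, the controller is causal, deterministic and independent of $\theta$. It starts at $t_0$ from any guess $\hat\theta(t_0)\in\Theta$ and produces $u$ and $\hat\theta$. Here $\mathcal E=|\tilde x|+|\theta-\hat\theta|$, and (8) must hold for all $\theta\in\Theta$.

## III. Full-information controller

We first show that the driftless part of (6) can remove a fixed fraction of a large state.

*Proposition 1* Let the $J_i$ be skew-symmetric and let $\bar b,\beta>0$. There are $\varepsilon,\ell,r_0>0$ with the following property. Suppose that

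$$|B|\le\bar b,\qquad \textstyle\sum_iJ_iBe_i=0,\qquad |w_0|=r\ge r_0,\qquad |B^\top w_0|\ge\beta r.$$

Then a piecewise constant input with values in $\{\pm e_i\}$ and duration at most $\ell r$ steers $\dot w=J(u)w+Bu$ from $w_0$ to a point of norm at most $(1-\varepsilon)r$.

*Proof 1* Let $h_{i\tau}$, $\tau\in[-1,1]$, be the flow of $J_iw+Be_i$. Negative times are realized by the input $-e_i$. Let $o$ be the least-norm minimizer of

$$\sum_i\int_{-1}^1|h_{i\tau}(o)-o|^2\,d\tau.$$

The quadratic part of this function does not depend on $B$. Thus $o$ is linear in $B$, and $|o|\le c$.

Move the origin to $o$ and write $h_{i\tau}(w)=e^{\tau J_i}w+a_{i\tau}$. Stationarity gives $\sum_i\int(e^{-\tau J_i}-I)a_{i\tau}\,d\tau=0$. Since $e^{-\tau J_i}a_{i\tau}=-a_{i,-\tau}$, it follows that

$$\sum_i\int_{-1}^1e^{-\tau J_i}a_{i\tau}\,d\tau=0. \tag{9}$$

A *word* is a finite sequence of pairs $(i,\tau)$. It acts by composition as $h(w)=Qw+a$, and the matrices $Q$ form a group $\mathcal K$ of rotations. Define

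$$\gamma(h,\omega)=\langle Q\omega,a\rangle,\qquad |w|_B=\sup_{Q\in\mathcal K}|B^\top Qw|.$$

Then $\gamma(h'\circ h,\omega)=\gamma(h,\omega)+\gamma(h',Q\omega)$. The seminorm $|w|_B$ is $\mathcal K$-invariant, continuous in $(B,w)$, and at most $\bar b|w|$.

We claim that $|\omega|_B>0$ implies $\gamma(h,\omega)<0$ for some word. Suppose that $\gamma(h,\omega)\ge0$ for all words. Whenever $\gamma(h,\omega)=0$, the continuous functions $\tau\mapsto\gamma(h_{i\tau},Q\omega)$ are nonnegative. Their integrals sum to zero by (9), so they vanish. Induction from the empty word shows that they vanish for every $Q\in\mathcal K$. Differentiating at $\tau=0$ gives

$$\langle Q\omega,Be_i+J_io\rangle=0.$$

The orthogonal projector $\Pi$ onto the span of $\mathcal K\omega$ commutes with every $J_i$. Hence $\Pi Be_i=-J_i\Pi o$, and

$$\sum_i|\Pi Be_i|^2=-\sum_i\langle Be_i,J_i\Pi o\rangle=\Big\langle\sum_iJ_iBe_i,\Pi o\Big\rangle=0.$$

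Thus $|\omega|_B=0$, which proves the claim.

The pairs $(B,\omega)$ with $|B|\le\bar b$, $\sum_iJ_iBe_i=0$, $|\omega|=1$ and $|\omega|_B\ge\beta/2$ form a compact set. For each word, $\gamma$ is continuous in $(B,\omega)$. So there are $\gamma_0,a_0>0$ and a finite list of words, all with $|a|\le a_0$, such that each pair has a listed word with $\gamma\le-\gamma_0$.

If $|w|_B\ge\beta|w|/2$ and $|w|\ge a_0^2/\gamma_0$, the word chosen for $w/|w|$ gives

$$|h(w)|^2\le|w|^2-2\gamma_0|w|+a_0^2\le(|w|-\gamma_0/2)^2,\qquad |h(w)|_B\ge|w|_B-\bar ba_0.$$

Starting from $w_0-o$, repeat this step $j=\lfloor\beta r/(4\bar ba_0)\rfloor$ times. By induction, $|w|\le r+c$ and $|w|_B\ge3\beta r/4-c$ before each step, so both requirements persist when $r$ is large. In the original coordinates, the final norm is at most $r+c-j\gamma_0/2$. The duration is at most $cj$. This proves the proposition. ∎

*Remark 1* The absence of common fixed points is a classical hypothesis for controllability of affine systems [9], [10]. Choosing the origin by minimizing a mean square displacement is borrowed from harmonic maps on groups; see [11].

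Given an increasing function $\sigma$, call the reference *$\sigma$-steerable* if there are $T_a,M>0$ with the following property. For every $\theta$, $t_0$ and $\tilde x(t_0)$, some input in $U$ gives

$$|\tilde u(t)|\le M|\tilde x(t_0)|\ \text{ on }[t_0,t_0+T_a],\qquad |\tilde x(t_0+T_a)|\le\sigma(|\tilde x(t_0)|). \tag{10}$$

Call it *exponentially steerable* if this holds with $\sigma(r)=r/2$.

*Proposition 2* Let Assumptions 1–2 hold, together with Assumption 3 if there are parameters.

(a) Under (C1), the reference is $\sigma$-steerable with $\sigma(r)=r-c_0r/(1+r)$ for some $c_0\in(0,1)$.

(b) If (C3) fails, there is $c_1>0$ such that, for every large $r$ and every $\mu$, some $\theta$, $t_0$ and initial error of norm $r$ have the following property. Every input in $U$ bounded by $\mu$ leaves $|\tilde x|>r/2$ throughout $[t_0,t_0+c_1r]$.

(c) The reference is exponentially steerable if and only if (C1) and (C3) hold.

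*Proof 2* (a) Use the following normalized damping law (cf. [12], [6]), with $k>0$:

$$\tilde u=-\frac{kB_d^\top\tilde x}{1+|\tilde x|},\qquad k\sup|B_d|\le\rho.$$

By (4),

$$\tfrac12\tfrac{d}{dt}|\tilde x|^2=-|\mathfrak D\tilde x|^2-\frac{k|B_d^\top\tilde x|^2}{1+|\tilde x|},$$

so $|\tilde x|\le r:=|\tilde x(t_0)|$. Also $\dot{\tilde x}=S(u_d)\tilde x+f$, where $f=-\mathfrak D^2\tilde x+(\mathcal I(\tilde x)+B_d)\tilde u$. The normalization gives $|f|\le c|[\mathfrak D,B_d]^\top\tilde x|$.

Fact 1 and (C1) yield $\|[\mathfrak D,B_d]^\top\tilde x\|^2\ge r^2/c$. Therefore, for a small $c_0$,

$$|\tilde x(t_0+T)|^2\le r^2-\frac{2c_0r^2}{1+r}\le\sigma(r)^2.$$

(b) Put $c_1=1/(4\bar g+4)$ and $T=c_1r$, and fix a ball $U_0\subset U$. Since (C3) fails, there are $(t_k,\theta_k,\omega_k)$ along which the supremum of the integral in (7), over inputs in $U_0$, tends to zero. Pass to a subsequence with $\theta_k\to\theta_*$ and $\omega_k\to\omega$. By the Arzelà–Ascoli theorem, we may also assume $B_\infty(t_k+\cdot\,;\theta_k)\to B_*$ uniformly on $[0,T]$.

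Let $\dot p=S_*(u)p$ with $p(0)=\omega$, where stars denote limits. For every input in $U_0$,

$$\mathfrak D_*p\equiv0,\qquad B_*^\top p\equiv0\quad\text{on }[0,T]. \tag{11}$$

These identities extend to every bounded input $u$. Indeed, let $u_0$ be the center of $U_0$. The solution for the input $u_0+\varsigma(u-u_0)$ is entire in $\varsigma$, and (11) holds for small real $\varsigma$.

Take the parameter $\theta_k$, the initial error $\tilde x(t_k)=r\omega$ and any input in $U$ bounded by $\mu$. After shifting time, (6) and (11) give

$$\tfrac d{dt}\,p^\top w=p^\top\big[(D_*-D_k)w+(B_\infty-B_*)u+g\big].$$

On this window $w$ is bounded independently of $k$ and of the input. For large $k$, the right side is therefore at least $-\bar g-1$. Since $|p|=1$ and $|w-\tilde x|\le c$, we obtain $|\tilde x|\ge3r/4-c$, with $c$ independent of $r$ and $\mu$. This exceeds $r/2$ for large $r$.

(c) *Necessity.* Part (b) gives (C3). For (C1), apply (10) to $\tilde x(t_0)=h\omega$ with $h$ small, so that $\tilde x$ and $\tilde u$ are $O(h)$. If $\dot p=S(u_d)p$ and $p(t_0)=\omega$, then

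$$\tfrac d{dt}\,p^\top\tilde x=-p^\top\mathfrak D^2\tilde x+p^\top B_d\tilde u+O(h^2).$$

The quantity $p^\top\tilde x$ falls by at least $h/2$. Dividing by $h$ and letting $h\to0$ gives $1/2\le c\|[\mathfrak D,B_d]^\top p\|$, which is (C1).

*Sufficiency.* Let $r=|w(t_0)|$ be large, and apply the input $u_*$ that (C3) provides for $\omega=w(t_0)/r$. Let $\dot z=[A(u_*)-D]z$ with $z(t_0)=\omega$. On $[t_0,t_0+T]$, equation (6) and Fact 1 give

$$|w-rz|\le c,\qquad \|\mathfrak Dz\|^2+\|B_\infty^\top z\|^2\ge2\alpha_1$$

for a constant $\alpha_1>0$. If $\|\mathfrak Dz\|^2\ge\alpha_1$, then $|z(t_0+T)|^2\le1-2\alpha_1$, and so $|w(t_0+T)|\le(1-\alpha_1)r+c$.

Otherwise $U=\mathbb R^m$, and $|B_\infty^\top z|\ge2\beta:=\sqrt{\alpha_1/T}$ at some time $t_1$. For large $r$, Proposition 1 applies to $B=B_\infty(t_1)$ and $w_0=w(t_1)$, by (5). Stop $u_*$ at $t_1$ and run the input of Proposition 1, rescaled in time and amplitude to fit $[t_1,t_1+\delta]$, where $\delta\le1$. Then $|u|\le cr/\delta$ and $\int|u|\le cr$.

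Rescaling does not change the endpoint of the driftless solution $w^f$, and $|w^f|\le cr$. The difference $\Delta=w-w^f$ starts at zero and satisfies

$$\dot\Delta=[A(u)-D]\Delta+(A_0-D)w^f+[B_\infty(t)-B_\infty(t_1)]u+g.$$

Hence $|\Delta(t_1+\delta)|\le c\delta r$, with $c$ independent of $\delta$. Fix $\delta$ so that $c\delta\le\varepsilon/2$. Then $|w(t_1+\delta)|\le(1-\varepsilon/2)r+c$.

In both cases finish with $u=u_d$, which does not increase $|\tilde x|$. Thus all errors above some fixed size are reduced by a fixed factor in time $T+1$, with $|\tilde u|\le c|\tilde x(t_0)|$. Part (a) reduces the remaining errors by a fixed factor. Padding the windows to equal length and repeating gives $\sigma(r)=r/2$. ∎

*Remark 2* The PE condition of [1] cannot replace (C3). Consider $\dot x=uJx+s$ in the plane, with $J$ the rotation by $\pi/2$. Let $x_d=(\cos2t,\sin2t)$, $u_d=1$ and $s=Jx_d$. Then $B_d=Jx_d$ is PE and (C1) holds. However, $\frac d{dt}|x|\ge-1$ for every input. So [1, Proposition 1] cannot hold with constants independent of the initial error.

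Here the law $\tilde u=-KB_d^\top\tilde x$ of [1] even needs quadratic time. Put $z_1=B_d^\top\tilde x$ and $z_2=(JB_d)^\top\tilde x$. Then $\dot{\tilde u}=K(\tilde u-1)z_2-K\tilde u$. Starting from $z=(0,-r)$, we have $\tilde u\in[0,1]$ and $z_2<0$ as long as $|z|>1/K$. Thus $\frac d{dt}|z|^2=-2\tilde u^2/K\ge-2/K$, and halving an error $r>2/K$ takes time at least $3Kr^2/8$. Part (a) needs only $O(r)$.

*Remark 3* Nor can $B_0$ replace $B_\infty$. In $\mathbb R^3$ take

$$\dot x=e_1\times x+u\,e_3\times x+(u-1)B_0,\qquad x_d=0,\quad u_d=1,\quad U=\mathbb R.$$

Condition (C1) holds for both $B_0=e_3$ and $B_0=e_1$, since neither is parallel or orthogonal to the axis $e_1+e_3$. In the first case $B_\infty=e_3$, and (C3) holds by Fact 2. In the second case $B_\infty=0$, and (C3) fails.

## IV. Observer design

Steering inputs may make the system unobservable. We therefore alternate observation and control, an idea due to Coron [13] and developed by Shim and Teel [14].

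For known parameters, let $T_o$ be the window length in (C2), and let $T_a>0$. Put $t_k=k(T_o+T_a)$ and $t_k'=t_k+T_o$. Let $\chi=1$ on the intervals $[t_k,t_k')$ and $\chi=0$ elsewhere. We estimate $\tilde x$ by a switched version of the observer used in [4]:

$$\dot z=[A(u)-D]z+B_d\tilde u+\chi C_d(y_m-y_d-C_d^\top z). \tag{12}$$

From now on, $N_k$ is the $\mathcal L_2$ norm of $\nu$ over the $k$th period.

*Proposition 3* Let Assumptions 1–2 and (C2) hold, and let $u=u_d$ when $\chi=1$. There is $q_o\in(0,1)$ such that $\eta=\tilde x-z$ satisfies, whatever the input at other times,

$$|\eta(t_{k+1})|\le|\eta(t_k')|\le q_o|\eta(t_k)|+cN_k.$$

*Proof 3* We have $\dot\eta=[S(u)-\mathfrak D^2-\chi C_dC_d^\top]\eta-\chi C_d\nu$, so $|\eta|$ does not increase when $\chi=0$. For $\nu=0$, $|\eta|^2$ falls over $[t_k,t_k']$ by $2\|[\mathfrak D,C_d]^\top\eta\|^2$. By Fact 1 and (C2), this is at least a fixed fraction of $|\eta(t_k)|^2$. Variation of constants adds the noise term. ∎

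For unknown parameters, suppose that (C1), (C3) and (C4) hold, and take $T,\alpha$ from (C4). Let $q\in(0,1)$ be a constant to be fixed below. By repeated use of Proposition 2(c), any error can be reduced by the factor $q$ in a fixed time $T_a$, with the input bound in (10).

The $k$th period now starts at $t_k=t_0+k(2T+T_a)$. It consists of consecutive windows $I_1,I_2,I_3$ of lengths $T,T_a,T$. The estimate $\hat\theta_k$ is constant during the period, and hats denote evaluation at $\hat\theta_k$. Put $v=u-\hat u_d$ and $F=A(u)-\hat D$, and let $\Phi$ be the transition matrix of $F$ from $t_k$. The algorithm has three steps.

1. Set $v=0$ on $I_1$ and $I_3$. Throughout the period, run the sensitivity filter (cf. [15], [1])
$$\dot\Upsilon=F\Upsilon+\Omega(y_m,u,s),\qquad\Upsilon(t_k)=0.$$

2. Let $\mathcal Lf$ be the vector $z_0$ minimizing $\|f-\hat C_d^\top\Phi z_0\|_{I_1}$. By (C4) with $\vartheta=0$, the map $\mathcal L$ is linear with norm at most $\alpha^{-1/2}$. At the end of $I_1$, form the model
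$$\dot z=Fz+\hat B_dv,\qquad z(t_k)=\mathcal L(y_m-\hat y_d).$$
On $I_2$, apply the input that reduces $|z|$ by the factor $q$.

3. On $I_3$, form
$$e=y_m-\hat y_d-\hat C_d^\top z,\qquad \Psi=\hat C_d^\top\big[\Upsilon-\Phi\mathcal L(\hat C_d^\top\Upsilon)\big],$$
where $\mathcal L$ acts columnwise. With $\Pi_\Theta$ the nearest-point projection, set
$$R_k^2=1+\|y_m-\hat y_d\|_{I_1}^2+\|\Psi\|_{I_3}^2,\qquad \hat\theta_{k+1}=\Pi_\Theta\Big(\hat\theta_k+R_k^{-2}\int_{I_3}\Psi^\top e\,dt\Big). \tag{13}$$

All these quantities are computed by finitely many integrators that are reset at prescribed instants. For the analysis, put

$$d=x-\hat x_d,\qquad \tilde\theta_k=\theta-\hat\theta_k,\qquad Z_k=|d(t_k)|+|\tilde\theta_k|,\qquad \delta_k=\|e\|_{I_3}/R_k.$$

*Proposition 4* Let Assumptions 1–3, (C1), (C3) and (C4) hold. If $q$ is small enough, then on every period

$$|d|+|v|+R_k\delta_k\le c(Z_k+N_k), \tag{14}$$

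$$R_k\le c(1+Z_k+N_k),\qquad 1+Z_k\le c(R_k+N_k), \tag{15}$$

$$|\tilde\theta_{k+1}|^2\le|\tilde\theta_k|^2-\tfrac12\delta_k^2+cN_k^2/R_k^2, \tag{16}$$

$$Z_{k+1}\le\tfrac12Z_k+c(R_k\delta_k+N_k). \tag{17}$$

*Proof 4* We omit the index $k$. By (2), $d$ satisfies both

$$\dot d=Fd+\hat B_dv+\Omega(y,u,s)\tilde\theta, \tag{18}$$

$$\dot d=[A(u)-D]d+B(\hat x_d,s)v+\hat\Omega_d\tilde\theta. \tag{19}$$

Let $I$ be $I_1$ or $I_3$, so that $y-\hat y_d=\hat C_d^\top d$ on $I$. Let $\varphi$ solve the system in (C4) at $\hat\theta$, with $\vartheta=\tilde\theta$ and the same initial value as $d$. Since $\Theta$ is bounded and $\Omega$ is Lipschitz in $y$, (18) gives $|d-\varphi|\le c\|y-\hat y_d\|_I$. Thus (C4) bounds the initial value of $|d|+|\tilde\theta|$ by $c\|y-\hat y_d\|_I$. Together with (19), this yields

$$\sup_I|d|+|\tilde\theta|\le c_*\|y-\hat y_d\|_I,\qquad \|y-\hat y_d\|_{I_1}\le c_*Z. \tag{20}$$

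The constant $c_*$ does not depend on $q$ or $T_a$. Fix $q$ so that

$$q\,c_*^2\sqrt{T/\alpha}\,\sup|C_d|\le\tfrac12. \tag{21}$$

By (20), $|z(t_k)|\le\alpha^{-1/2}(c_*Z+N)$. Hence $|v|\le c(Z+N)$, and (19) gives the same bound for $|d|$. By (3), $|\Upsilon|$ and $\|\Psi\|$ are at most $c(1+Z+N)$. This proves the first part of (15). The second part follows from (20) on $I_1$.

Next, (18) gives

$$d-z=\Phi\,[d(t_k)-z(t_k)]+\Upsilon\tilde\theta+\psi,$$

where $\dot\psi=F\psi+[\Omega(y,u,s)-\Omega(y_m,u,s)]\tilde\theta$ and $\psi(t_k)=0$. Thus $|\psi|\le cN$. Applying $\mathcal L$ to the measurements on $I_1$ gives

$$z(t_k)=d(t_k)+\mathcal L(\hat C_d^\top\Upsilon)\tilde\theta+\mathcal L(\hat C_d^\top\psi+\nu).$$

Consequently, on $I_3$,

$$e=\Psi\tilde\theta+\nu',\qquad\|\nu'\|\le cN.$$

Since $|\tilde\theta|\le\min\{Z,\operatorname{diam}\Theta\}$, we get $\|e\|\le c(Z+N)$. This completes (14).

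The increment inside the projection in (13) has norm at most $\delta$, and $\Pi_\Theta$ is nonexpansive. Therefore

$$|\tilde\theta_{k+1}|^2\le|\tilde\theta|^2-2R^{-2}\int_{I_3}(e-\nu')^\top e\,dt+\delta^2\le|\tilde\theta|^2-\tfrac12\delta^2+2\|\nu'\|^2/R^2,$$

which is (16).

Finally, on $I_3$ we have $y-\hat y_d=e+\hat C_d^\top z-\nu$ and $|z|\le q\alpha^{-1/2}(c_*Z+N)$. By (20) and (21), $|d|+|\tilde\theta|\le Z/2+c(R\delta+N)$ at the end of the period. Updating $\hat\theta$ changes this sum by at most $c\delta\le cR\delta$. This proves (17). ∎

## V. Output feedback controller design

For known parameters, take $T_a$ from (10). Let $\mathrm v(t;t_k',\zeta)$ be a choice of $\tilde u$ in (10) for the initial error $\zeta$ at time $t_k'$. On $[t_k,t_{k+1})$, complete (12) with

$$\dot\zeta=\chi\,[\dot z-\kappa(\zeta-z)],\qquad u=u_d+(1-\chi)\,\mathrm v(t;t_k',\zeta), \tag{22}$$

where $\dot z$ stands for the right side of (12), and

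$$\kappa(a)=\frac{\pi}{T_o}\big(|a|^{-1/2}+|a|^{1/2}\big)a,\qquad\kappa(0)=0.$$

The controller state is $\xi=(z,\zeta)\in\mathbb R^{2n}$.

While $\chi=1$, the quantity $2\arctan|\zeta-z|^{1/2}$ decreases at rate $\pi/T_o$ until it vanishes. So $\zeta(t_k')=z(t_k')$ after every complete observation window. While $\chi=0$, $\zeta$ is constant. Forward solutions therefore exist and are unique, with no regularity of $\mathrm v$ in $\zeta$ needed.

*Proposition 5* Let Assumptions 1–2 hold.

(a) The known-parameter problem is solvable if and only if (C1), (C2) and (C3) hold. In that case (12) and (22), with $\sigma(r)=r/2$, solve it.

(b) Under (C1) and (C2) alone, the same controller with the inputs of Proposition 2(a) gives, for $\nu=0$ and some $M,\lambda>0$,

$$\mathcal E(t)\le M\mathcal E(t_0)\min\big\{1,\ e^{M\mathcal E(t_0)-\lambda(t-t_0)}\big\}. \tag{23}$$

A large error $r$ is thus reduced to one in time $O(r)$. If (C3) fails, this worst-case order is optimal among controllers whose inputs, for errors of size $r$, are bounded uniformly in $t_0$.

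*Proof 5* *Sufficiency.* Put $X_k=|\tilde x(t_k)|$ and $H_k=|\eta(t_k)|$. During observation $|\tilde x|$ does not increase, and during steering $z$ obeys (4). Both functions $\sigma$ are increasing and 1-Lipschitz, so Proposition 3 gives

$$X_{k+1}\le\sigma(X_k)+2q_oH_k+cN_k,\qquad H_{k+1}\le q_oH_k+cN_k. \tag{24}$$

Also $\zeta(t_{k+1})=z(t_k')$, so $\mathcal E(t_{k+1})\le c(X_k+H_k+N_k)$. On any period, including a first incomplete one, $\mathcal E+|\tilde u|$ is at most a constant times the sum of the initial value of $\mathcal E$ and the norm of the noise received so far in that period. This follows from (4), (10), the equation for $\eta$, and the fact that $|\zeta-z|$ does not increase while $\chi=1$.

For $\sigma(r)=r/2$, (24) is a stable triangular linear recursion. Iterating it and applying the Cauchy–Schwarz inequality gives (8) for small $\lambda$.

For (b), put $K=3/(1-q_o)$ and $V_k=X_k+KH_k$. With $\nu=0$ and $c_2=c_0/K$, (24) gives

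$$V_{k+1}\le V_k-\frac{c_0X_k}{1+X_k}-H_k\le V_k-\frac{c_2V_k}{1+V_k}.$$

Thus $V_k+\log V_k$ falls by at least $c_2$ per period while $V_k>0$. Hence $V_{k+j}\le V_k\min\{1,e^{V_k-c_2j}\}$, which gives (23). Optimality is Proposition 2(b).

*Necessity.* With $\xi(t_0)=0$ and $\nu=0$, (8) gives exponential steerability. So (C1) and (C3) hold by Proposition 2(c).

If also $\tilde x(t_0)=0$, then (8) shows that the controller answers the measurement $y_d$ with the input $u_d$. Now take $\tilde x(t_0)=\omega$, and choose the noise so that $y_m=y_d$. Then $u=u_d$ and $\nu=-C_d^\top\tilde x$. Choose $T$ with $Me^{-\lambda T}\le1/2$. By (8),

$$1-2\|\mathfrak D\tilde x\|^2=|\tilde x(t_0+T)|^2\le\big(\tfrac12+M\|C_d^\top\tilde x\|\big)^2.$$

So $\|[\mathfrak D,C_d]^\top\tilde x\|$ is bounded below by a positive constant. For $p$ as in (C2), variation of constants gives $|\tilde x-p|\le c\|\mathfrak Dp\|$. Hence $\|[\mathfrak D,C_d]^\top p\|$ is bounded below as well, which is (C2). ∎

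*Remark 4* For the systems of Section II with $U=\mathbb R^m$, the hypotheses of [1, Proposition 4] imply (C1)–(C3). UGES of its full-information loop gives exponential steerability. Its observer hypothesis makes $A(u_d)-D-\Gamma C_d^\top$ exponentially stable for a bounded $\Gamma$. Variation of constants then gives $1=|p(t_0+T)|\le ce^{-\lambda T}+c\|[\mathfrak D,C_d]^\top p\|$, which is (C2) for large $T$. Proposition 5 thus covers that case, with one controller for all initial estimation errors.

*Proposition 6* Let Assumptions 1–3 hold. The adaptive problem is solvable if and only if (C1), (C3) and (C4) hold. In that case the three-step algorithm of Section IV solves it.

*Proof 6* *Sufficiency.* For a constant $K>0$ to be chosen, define

$$W_k=(1+Z_k^2)\exp\big(K|\tilde\theta_k|^2\big)-1.$$

Since $|\tilde\theta_k|\le\min\{Z_k,\operatorname{diam}\Theta\}$, we have $Z_k^2\le W_k\le cZ_k^2$. Put $\varrho_k=Z_k^2/(1+Z_k^2)$.

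Suppose first that $N_k\le\epsilon Z_k$. For all small $\epsilon$, (15) shows that $R_k$ is comparable to $1+Z_k$, and (17) gives $Z_{k+1}\le\frac34Z_k+c(1+Z_k)\delta_k$. Using $(a+b)^2\le\frac43a^2+4b^2$ and (16), we obtain

$$\frac{1+Z_{k+1}^2}{1+Z_k^2}\le1-\frac{\varrho_k}4+c_3\delta_k^2,\qquad |\tilde\theta_{k+1}|^2\le|\tilde\theta_k|^2-\frac{\delta_k^2}2+c_4\epsilon^2\varrho_k.$$

The constants $c_3,c_4$ do not depend on $\epsilon$ or $K$. Take $K=2c_3$, and then $\epsilon$ so small that $Kc_4\epsilon^2\le1/8$. It follows that

$$1+W_{k+1}\le(1+W_k)e^{-\varrho_k/8}\le(1+W_k)(1-\varrho_k/16).$$

Since $(1+W_k)\varrho_k\ge Z_k^2$, this gives $W_{k+1}\le W_k-Z_k^2/16$.

If instead $N_k>\epsilon Z_k$, then (14) and (17) give $W_{k+1}\le cN_k^2$. In both cases

$$W_{k+1}\le(1-c_5)W_k+cN_k^2$$

for some $c_5\in(0,1)$. The reference is Lipschitz in $\theta$, so $Z_0\le c\mathcal E(t_0)$. By (14), $\mathcal E+|\tilde u|\le c(Z_k+N_k)$ on the $k$th period. By causality, the noise after the current time may be replaced by zero. This proves (8).

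*Necessity.* Starting from $\hat\theta(t_0)=\theta$ with $\nu=0$, (8) gives exponential steerability uniformly in $\theta$. So (C1) and (C3) hold. It also shows that, from this guess, the controller answers the measurement $y_d(\cdot,\theta)$ with $u=u_d(\cdot,\theta)$ and $\hat\theta\equiv\theta$.

Let $\theta$ be interior to $\Theta$, and let $(\varphi,\vartheta)$ be as in (C4). Keep the guess $\theta$, but give the plant the parameter $\theta+h\vartheta$ and the initial state $x_d(t_0,\theta)+h\varphi(t_0)$. Choose the noise so that $y_m=y_d(\cdot,\theta)$. On a fixed window, (19) gives

$$x-x_d(\cdot,\theta)=h\varphi+O(h^2),\qquad \nu=-hC_d^\top\varphi+O(h^2).$$

Put $Z=|\varphi(t_0)|+|\vartheta|$. Dividing (8) by $h$ and letting $h\to0$ yields

$$|\varphi(t_0+T)|+|\vartheta|\le ce^{-\lambda T}Z+c\|C_d^\top\varphi\|,$$

with $c$ independent of $T$. By (3), $\frac d{dt}|\varphi|\ge-c|C_d^\top\varphi|-c|\vartheta|$. Hence

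$$Z\le c(1+T)\big(e^{-\lambda T}Z+\|C_d^\top\varphi\|\big).$$

For large $T$ this gives (C4), with constants independent of $\theta$ and $t_0$. It extends to the boundary of $\Theta$ by continuity. ∎

*Remark 5* Compared with [1, Corollary 5], convergence is exponential, noise and input bounds are allowed, and no excitation of closed-loop signals is assumed. We do require a compact set $\Theta$ and the Lipschitz properties in Assumption 3. Exponential convolution bounds from projection estimators on compact convex sets are due to Miller [16] for linear discrete-time plants. The function $\log(1+W_k)$ is a logarithmic Lyapunov function of the kind used in [17].

## VI. Example: single phase rectifier

The PFP model of [1] is

$$L\frac{di}{dt}=-uv+v_i,\qquad C_o\frac{dv}{dt}=ui-Gv,\qquad y=v,$$

with $v_i=V_i\sin\varpi t$ and $U=[-1,1]$. The current $i$ is unmeasured, and $\theta=G$ is unknown. Assumption 1 holds with $P=\operatorname{diag}(L,C_o)$. In the physical coordinates, (2) holds with $b=(v_i/L,0)^\top$ and $\Omega=(0,-y/C_o)^\top$.

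For unity power factor and an RMS output voltage $V_d$, set $i_d=I_0\sin\varpi t$ with $I_0=2GV_d^2/V_i$. An exact reference is given by the periodic solution of

$$\frac{C_o}2\frac{d(v_d^2)}{dt}+Gv_d^2=i_d\Big(v_i-L\frac{di_d}{dt}\Big),\qquad u_d=\frac1{v_d}\Big(v_i-L\frac{di_d}{dt}\Big).$$

Here $v_d^2$ is $V_d^2$ plus a sinusoid of amplitude

$$\frac{I_0}2\sqrt{\frac{V_i^2+L^2\varpi^2I_0^2}{G^2+C_o^2\varpi^2}}.$$

Take the values of [1]: $V_i=150$ V, $\varpi=100\pi$ rad/s, $L=2.13$ mH, $C_o=1100$ µF and $V_d=200$ V. Let $\Theta=[0.75/87,\,1.25/87]$ S. The amplitude is below $1700$ V², so $v_d>195$ V and $|u_d|<0.78$. The reference is smooth in $G$ and periodic in $t$. Hence Assumptions 2 and 3 hold.

The range of $\mathfrak D$ is the voltage axis, which $J_1$ maps onto the current axis. So (C3) holds by Fact 2. By periodicity and compactness, (C1) and (C4) only require their integrals over one period to be positive for nonzero data.

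For (C1), $\mathfrak Dp\equiv0$ gives $p_2\equiv0$ and then $u_dp_1\equiv0$, so $p=0$. For (C4), in physical coordinates, $\varphi_2\equiv0$ makes $\varphi_1$ constant and gives $u_d\varphi_1=v_d\vartheta$. At a zero of $u_d$ this forces $\vartheta=0$, and then $\varphi_1=0$.

Proposition 6 therefore gives (8) with $|u|\le1$, for every initial current, voltage and conductance guess in $\Theta$.

## References

[1] A. R. Zare, M. Aliyari Shoorehdeli, M. Tavan, K. Sabahi, "Adaptive output feedback tracking control for bilinear systems," arXiv:2309.01002, 2023.

[2] R. Cisneros, M. Pirro, G. Bergna, R. Ortega, G. Ippoliti, M. Molinas, "Global tracking passivity-based PI control of bilinear systems: Application to the interleaved boost and modular multilevel converters," *Control Eng. Practice*, 43, 2015.

[3] J.-P. Gauthier, I. Kupka, "A separation principle for bilinear systems with dissipative drift," *IEEE Trans. Automat. Control*, 37, 1992.

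[4] L. Sacchelli, L. Brivadis, V. Andrieu, U. Serres, J.-P. Gauthier, "Dynamic output feedback stabilization of non-uniformly observable dissipative systems," arXiv:1911.07595, version of June 2020.

[5] V. Andrieu, L. Brivadis, J.-P. Gauthier, L. Sacchelli, U. Serres, "Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback," arXiv:2401.07587, 2024.

[6] M.-S. Chen, "Exponential stabilization of a constrained bilinear system," *Automatica*, 34, 1998.

[7] M. Ouzahra, "Necessary and sufficient conditions for exponential stabilization of systems affine in controls," arXiv:1710.02847, 2017.

[8] B. D. O. Anderson, "Exponential stability of linear equations arising in adaptive identification," *IEEE Trans. Automat. Control*, 22, 1977.

[9] B. Bonnard, V. Jurdjevic, I. Kupka, G. Sallet, "Transitivity of families of invariant vector fields on the semidirect products of Lie groups," *Trans. Amer. Math. Soc.*, 271, 1982.

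[10] V. Jurdjevic, G. Sallet, "Controllability properties of affine systems," *SIAM J. Control Optim.*, 22, 1984.

[11] B. Kleiner, "A new proof of Gromov's theorem on groups of polynomial growth," *J. Amer. Math. Soc.*, 23, 2010.

[12] V. Jurdjevic, J. P. Quinn, "Controllability and stability," *J. Differential Equations*, 28, 1978.

[13] J.-M. Coron, "On the stabilization of controllable and observable systems by an output feedback law," *Math. Control Signals Systems*, 7, 1994.

[14] H. Shim, A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback," *Automatica*, 39, 2003.

[15] Q. Zhang, "Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems," *IEEE Trans. Automat. Control*, 47, 2002.

[16] D. E. Miller, "Classical discrete-time adaptive control revisited: Exponential stabilization," arXiv:1705.01494, 2017.

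[17] R. Johansson, "Global Lyapunov stability and exponential convergence of direct adaptive control," *Int. J. Control*, 50, 1989.
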